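# Online Continuous Submodular Maximization with Long-Term Constraints: Optimal Ratios without Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online maximization of nonnegative continuous submodular functions on $[0,1]^d$ under stochastic long-term linear constraints of arbitrary sign. We assume neither diminishing returns nor monotonicity. Suppose each utility is a sum of functions of at most $k$ variables, where $k=d$ is always allowed. We obtain approximation ratio $\Omega(1/\log k)$ with $\tilde{\mathcal O}(\sqrt T)$ regret and constraint violation, using one noisy gradient per round at the played point. For fixed $k$, this ratio depends on neither the dimension nor the constraints. It is optimal up to a constant factor unless $\mathrm{NP}=\mathrm{RP}$. For monotone utilities, the optimal ratio is $1-1/e$. In contrast, if the same constraints must hold in every round, even ratio $d^{-1+\varepsilon}$ is hard for monotone utilities with $k=1$. The main tool is a single explicit coupling that, for any prescribed marginals and any such utility, is within a factor $\mathcal O(\log k)$ of the best coupling.

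## 1 Introduction

In *online optimization*, a learner commits to one action per round and only afterwards learns how good it was. For concave rewards, online gradient ascent competes with the best fixed action up to regret $\mathcal O(\sqrt T)$. Beyond concavity this is usually intractable, so the learner competes with a fraction $\alpha$ of the best reward.

A broad non-concave model is *continuous submodularity*, in which raising one variable makes every other variable less valuable. Most algorithms also require concavity in each single variable, which defines *DR-submodularity*. That requirement excludes threshold effects and S-shaped response curves.

Many constraints concern totals over the horizon. Consider an advertiser who buys exposure on $d$ channels. A channel has little effect until a minimum exposure is reached, and channels compete for the same customers. Total spending is capped, while contracts guarantee some channels a minimum total volume. The reward is submodular but need not be DR or monotone, and the constraints have both signs.

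Nie, Aggarwal and Quinn [18] gave gradient methods for stochastic long-term budgets with monotone DR-submodular rewards. With *semi-bandit feedback* (a noisy gradient at the played point) they obtain ratio $1/2$. With *first-order full information* (a noisy gradient at any chosen point) they obtain $1-1/e$. Both results have $\mathcal O(\sqrt T)$ regret and $\mathcal O(T^{3/4})$ violation, and the paper asks about wider function classes. These ratios are inherited from the problem with per-round constraints.

In this paper, we determine the ratio that long-term constraints themselves permit. It is far larger than the per-round ratio, because the learner may mix infeasible actions whose average is feasible. The difficulty lies in choosing the dependence between the coordinates of such a mixture.

**Our Contributions:** There are three parts.

1. We construct one distribution with uniform marginals that is an $\Omega(1/\log k)$-approximately optimal coupling for all marginals and all nonnegative submodular functions of interaction order $k$ (Theorem 1 and Corollary 1).
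2. We give algorithms with one gradient per round and $\tilde{\mathcal O}(\sqrt T)$ regret and violation, without a Slater condition (Theorems 2 and 3). The ratio is $\Omega(1/\log k)$ in general and $1-1/e$ for monotone utilities. Semi-bandit feedback loses only a factor $1-\eta$, for any chosen $\eta>0$. With full information, the costs may be nonconvex separable functions and the benchmark may be randomized.
3. We prove that $\Theta(1/\log k)$ and $1-1/e$ are optimal, and that the per-round problem is hard within $d^{-1+\varepsilon}$ (Theorem 4).

**Regarding the approximation ratios:** Our action set is a box, and every other constraint is long-term. Theorem 4(c) shows that a general convex action set, as in [18], is not possible without DR. Our regret bounds are polynomial in $d$. The constant in $\Omega(1/\log k)$ is small and has not been optimized.

Table 1: Here $h=\min\|\mathbf x\|_\infty$ over the feasible set, and "Semi" denotes semi-bandit feedback. The earlier results allow convex action sets other than boxes.

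| Reference | Utility | Constraints | Gradients per round | Approx. | Regret | Violation |
|---|---|---|---|---|---|---|
| [21, 24] | monotone DR | long-term | $\mathcal O(\sqrt T)$, exact | $1-1/e$ | $\mathcal O(\sqrt T)$ | $\tilde{\mathcal O}(\sqrt T)$ |
| [18] | monotone DR | long-term | 1 (Semi) | $1/2$ | $\mathcal O(\sqrt T)$ | $\mathcal O(T^{3/4})$ |
| [18] | monotone DR | long-term | 1 | $1-1/e$ | $\mathcal O(\sqrt T)$ | $\mathcal O(T^{3/4})$ |
| [16] | DR | known, per-round | $\mathcal O(\sqrt T)$ | $(1-h)/4$ | $\mathcal O(\sqrt T)$ | $0$ |
| Theorem 2 | monotone submodular | long-term | 1 (Semi) | $1-1/e-\eta$ | $\tilde{\mathcal O}(\sqrt{T/\eta})$ | $\tilde{\mathcal O}(\sqrt T)$ |
| Theorem 3 | monotone submodular | long-term | 1 | $1-1/e$ | $\tilde{\mathcal O}(\sqrt T)$ | $\tilde{\mathcal O}(\sqrt T)$ |
| Theorem 2 | submodular, order $k$ | long-term | 1 (Semi) | $\Theta(1/\log k)$ | $\tilde{\mathcal O}(\sqrt T)$ | $\tilde{\mathcal O}(\sqrt T)$ |

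## 2 Related Works

**Online Submodular Maximization with Long-Term Constraints** Stochastic constraints were treated in [18, 21, 24], always for monotone DR utilities. Sarkar et al. [25] handle adversarial budgets for the upper-linearizable classes of Pedramfar and Aggarwal [19]. Our reduction also uses a linearization, but in the marginal distributions of the action. The optimistic estimate of the feasible set follows [3].

**Non-monotone and Non-DR Objectives** For DR functions over general convex sets, $(1-h)/4$ is the optimal ratio [16]. It tends to zero as covering constraints tighten. For down-closed sets, constants much larger than ours are known [1, 2], including improved ones for quadratic and cubic polynomials [2]. Bodek and Feldman [6] and Qi [20] maximize a submodular set function plus a linear term of arbitrary sign, which is a discrete form of our Lagrangian. Their ratios for arbitrary signs vanish when no loss on the linear term is allowed. Without DR, offline results give $1/2$ on a box [17], and nearly $1-1/e$ for monotone functions under one budget [14].

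**Couplings and Correlation Gaps** For monotone submodular functions, independent coordinates achieve a $1-1/e$ fraction of the best coupling [4, 9]. For non-monotone functions, independence has no guarantee [23]. Bach [5] minimizes continuous submodular functions by lifting to marginals and coupling them comonotonically. We use the same lifting for maximization, where a different coupling is needed.

## 3 Preliminaries

### 3.1 Notations

The symbols $\vee,\wedge,\preceq$ act coordinatewise, and $\mathbf 1$ is the all-ones vector. We write $\mathbf x^{i\leftarrow z}$ for $\mathbf x$ with its $i$th entry replaced by $z$. The length of an interval $J$ is $|J|$, and $[u]_+=\max\{u,0\}$.

### 3.2 Function Properties

**Monotonicity** We call $f$ monotone if it is nondecreasing in each coordinate.

**Interaction order** We say $f$ has order at most $k$ if it is a sum of functions that each depend on at most $k$ coordinates. The summands need not be submodular, nonnegative or known. Every function has order at most $d$, and a polynomial of degree $k$ has order at most $k$.

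### 3.3 Continuous Submodular Functions

A function on $[0,1]^d$ is submodular if $f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\vee\mathbf y)+f(\mathbf x\wedge\mathbf y)$. Equivalently, the gain from raising one coordinate is nonincreasing in every *other* coordinate.

**Lemma 1.** *Let $f\ge0$ be submodular.*

*(a) If $\mathbf x\preceq\mathbf y$ or $\mathbf y\preceq\mathbf x$, then*

$$\sum_i\big[f(\mathbf y)-f(\mathbf y^{i\leftarrow x_i})\big]\le f(\mathbf y)-f(\mathbf x)\le\sum_i\big[f(\mathbf x^{i\leftarrow y_i})-f(\mathbf x)\big].$$

*(b) A uniformly random vertex of a box has expected value at least one quarter of the value of any vertex.*

Part (a) follows by changing one coordinate at a time. Part (b) is the random-set bound of Feige, Mirrokni and Vondrák [13].

## 4 Problem Statement

In each round $t\in[T]$, where $T\ge2$, the learner plays $\mathbf x_t\in[0,1]^d$ and earns $f_t(\mathbf x_t)$. For each resource $r\in[m]$ it consumes $\sum_i c_{t,r,i}(x_{t,i})$ out of a known total $b_rT$. The cost functions of the round are then revealed.

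**Assumption 1.** The $f_t$ are fixed in advance, continuously differentiable, nonnegative and submodular.

**Assumption 2.** Given the past and the query point $\mathbf x$, the gradient estimate has mean $\nabla f_t(\mathbf x)$. Its entries are at most $G$ in absolute value.

**Assumption 3.** The collections $(c_{t,r,i})_{r,i}$ are i.i.d. over $t$. Each $c_{t,r,i}$ is $\beta$-Lipschitz and vanishes at $0$. With $g_r(\mathbf x)=\sum_i\mathbb E\,c_{t,r,i}(x_i)-b_r$, the set $\mathcal K^*=\{\mathbf x\in[0,1]^d:g_r(\mathbf x)\le0\ \forall r\}$ is nonempty.

Costs are *linear* if $c_{t,r,i}(x)=p_{t,r,i}x$, with coefficients of any sign. Stochastic utilities as in [18] are covered by letting every $f_t$ be the mean utility, so only the mean has to be submodular.

**Definition 1.** The $\alpha$-regret is $R_T=\alpha\max_{\mathbf x\in\mathcal K^*}\sum_tf_t(\mathbf x)-\mathbb E\sum_tf_t(\mathbf x_t)$.

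**Definition 2.** The total constraint violation is $C_T=\max_r\sum_tg_r(\mathbf x_t)$.

As in [18], savings in one round offset overspending in another. When discussing running time, we treat real arithmetic and the solution of explicit convex programs as efficient operations.

## 5 Couplings and Separable Majorants

Expected costs depend only on the marginals $\mu=(\mu_1,\dots,\mu_d)$ of the action. We therefore learn $\mu$ and couple the coordinates by a fixed rule. Call $\mu$ *regular* if each $\mu_i$ has a positive, piecewise constant density. Its quantile functions $Q_i$ are then increasing piecewise linear bijections of $[0,1]$.

**Definition 3.** An *$\alpha$-scheme* for a function class takes a regular $\mu$ and samples two objects without accessing $f$:

- an action $\mathbf X$ with marginals $\mu$;
- a *probe* $(\mathbf q,i,\sigma,J)$, consisting of a point, a coordinate, a scalar and an interval, with $|\sigma|\le d\log_2^2(8/\mu_i(J))$.

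For $f$ in the class, put $H_{i'}(y)=\mathbb E[\sigma\,\partial_if(\mathbf q)\,\mathbb 1\{i=i',\,y\in J\}]$. We require that these functions are bounded and that some constant $H_0$ satisfies

$$\alpha f(\mathbf y)\le H_0+\sum_iH_i(y_i)\quad\text{for all }\mathbf y\in(0,1)^d,\tag{1}$$

$$H_0+\sum_i\mathbb E\,H_i(X_i)\le\mathbb E f(\mathbf X).\tag{2}$$

Thus $\alpha f$ has a separable majorant whose mean is at most the learner's reward, and one gradient gives an unbiased estimate of all the $H_i$.

**Lemma 2.** *The monotone functions satisfying Assumption 1 have a $(1-1/e)$-scheme.*

The proof, in Appendix A, combines the Poisson clock of [9] with the non-oblivious weights of [27]. Our main structural result removes monotonicity.

**Theorem 1.** *Let $k\ge2$, $w=\lceil4\log_2k\rceil$ and*

$$\alpha_k=\frac1{240(2w+1)}.$$

*The functions of order at most $k$ satisfying Assumption 1 have an $\alpha_k$-scheme. Its action is $X_i=Q_i(U_i)$, where $\mathbf U$ has uniform marginals and an explicit law depending only on $d$ and $k$.*

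The complete proof is in Appendix B. In outline, each coordinate is randomly assigned to move down or up from a base point. Moves in the same direction are substitutes, so their joint gain has a separable upper bound. Moves in opposite directions are complements, and their interaction is the obstacle.

We push the two sides alternately into tails of halving probability. The interaction vanishes once one side passes the comparator, and each halving changes it by at most a separable amount. Markov's inequality for polynomials shows that $\mathcal O(\log k)$ halvings suffice at each tail depth.

**Corollary 1.** *Let $\mathbf Y$ be any random vector in $[0,1]^d$, with marginal quantile functions $Q_i$. Every $f$ as in Theorem 1 satisfies*

$$\mathbb Ef(Q_1(U_1),\dots,Q_d(U_d))\ge\alpha_k\,\mathbb Ef(\mathbf Y).$$

*Proof.* For regular marginals, take the expectation of (1) at $\mathbf Y$ and apply (2). In general, write $Y_i=Q_i(V_i)$ with each $V_i$ uniform. Approximate each $Q_i$ almost everywhere by increasing piecewise linear bijections, and use dominated convergence. $\square$

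## 6 An Efficient Algorithm under Semi-bandit Feedback

In this section the costs are linear. Epoch $e=0,1,\dots$ consists of the rounds $2^e\le t<2^{e+1}$. Let $\hat g_{e,r}$ be $g_r$ with the mean costs replaced by their averages over earlier epochs, or by zero if $e=0$. Set

$$\Lambda=\ln(2dmT^3),\qquad\gamma_e=2d\beta\sqrt{\Lambda/2^e},\qquad P_e=\{\mathbf x\in[0,1]^d:\hat g_{e,r}(\mathbf x)\le\gamma_e\ \forall r\}.$$

If $P_e$ is empty, replace it by the cube.

The learner must play its probes and then compensate for their cost. Let $\phi$ be the coordinatewise nondecreasing affine map from the cube onto the smallest box containing $P_e$, and let $\tilde P=\phi^{-1}(P_e)$. Every coordinate takes both values $0$ and $1$ on $\tilde P$. Averaging $2d$ points that attain these values gives

$$\mathbf a\in\tilde P\cap\Big[\tfrac1{2d},\,1-\tfrac1{2d}\Big]^d.$$

Hence $(2d\,\mathbf a-\mathbf q)/(2d-1)$ lies in the cube whenever $\mathbf q$ does. Composition with $\phi$ preserves submodularity, monotonicity, order and the gradient bound.

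Divide $[0,1]$ into $T$ equal cells. A *histogram* is a vector of marginals that are uniform within each cell and give every cell mass at least $T^{-2}$. We identify it with its table of cell masses. Let $\mathcal M_e$ be the polytope of histograms whose mean is within $\ell_\infty$-distance $2/T$ of $\tilde P$.

---

**Algorithm 1** Coupled Mirror Ascent (Semi-bandit Feedback)

**Input:** horizon $T$, an $\alpha$-scheme, and $\eta\in(0,1)$. Set $\rho=\eta/(2d)$ and $M=dG\log_2^2(8T^2)$.

At the start of epoch $e$, compute $\phi,\mathbf a,\mathcal M_e$. Choose any initial histogram in $\mathcal M_e$ and set $\kappa=(2/M)\sqrt{d\rho\ln T/2^e}$. In each round $t$ of the epoch:

1. Draw $\mathbf X$ and $(\mathbf q,i,\sigma,J)$ from the scheme at the current histogram $\mu_t$.
2. Play $\phi(\mathbf X)$ with probability $1-\eta$, play $\phi(\mathbf q)$ with probability $\rho$, and otherwise play $\phi\big((2d\,\mathbf a-\mathbf q)/(2d-1)\big)$.
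3. Set $\hat h_t=0$. If the second option was taken, let $v$ be the observed estimate of $\partial_i(f_t\circ\phi)(\mathbf q)$, and set $\hat h_t(i,C)=\sigma v\,T|J\cap C|/\rho$ for each cell $C$.
4. Update $\mu_{t+1}=\arg\max_{\mu\in\mathcal M_e}\ \kappa\langle\hat h_t,\mu\rangle-\sum_{i'}\mathrm{KL}(\mu_{i'}\|\mu_{t,i'})$.

---

**Remark 1.** The ratio $1/2$ is optimal for monotone DR functions when queries are confined to a general convex set [10]. Algorithm 1 can exceed it because individual actions may leave $\mathcal K^*$.

The analysis uses two lemmas, proved in Appendix C.

**Lemma 3.** *With probability at least $1-1/T$, the following holds for all $e$ and $r$. For linear costs, $|\hat g_{e,r}-g_r|\le\gamma_e$ on the cube. For general costs, $|\mathbb E(\hat g_{e,r}-g_r)(\mathbf X)|\le\gamma_e$ for every $\mathbf X$ with histogram marginals.*

**Lemma 4.** *Condition on the history before epoch $e$, and fix $\mu^*\in\mathcal M_e$. Summing over the epoch,*

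$$\mathbb E\sum_t\langle\hat h_t,\mu^*-\mu_t\rangle\le2M\sqrt{d\,2^e\ln T/\rho}.$$

**Theorem 2.** *Let Assumptions 1–3 hold with linear costs. Take $\alpha=\alpha_k$ if all $f_t$ have order at most $k$, or $\alpha=1-1/e$ if all are monotone. Algorithm 1 has $(1-\eta)\alpha$-regret*

$$R_T=\mathcal O\big(d^2G\sqrt{T/\eta}\,\log^{5/2}T\big),$$

*and $C_T=\mathcal O(d\beta\sqrt{T\Lambda})$ with probability at least $1-2/T$.*

*Proof.* Fix $\mathbf x^*\in\mathcal K^*$. Condition on the history before an epoch whose estimates satisfy Lemma 3. Then $\mathbf x^*\in P_e$, so $\mathbf x^*=\phi(\mathbf y)$ for some $\mathbf y\in\tilde P$.

Let $\mathbf y^\sharp$ be uniform on a product of cells containing $\mathbf y$ with probability $1-1/T$, and uniform on the cube otherwise. Then $\mathbb E|y_i^\sharp-y_i|\le2/T$, so its marginals $\mu^*$ lie in $\mathcal M_e$.

Given the past, the mean of $\hat h_t(i,C)$ is the average over $C$ of the function $H_i$ associated with $f_t\circ\phi$. Applying (1) at $\mathbf y^\sharp$ and subtracting (2) gives, conditionally on the past,

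$$\alpha f_t(\mathbf x^*)-\mathbb Ef_t(\phi(\mathbf X))\le\langle\mathbb E\hat h_t,\mu^*-\mu_t\rangle+2dG/T.\tag{3}$$

Since $f_t\ge0$, the expected reward is at least $(1-\eta)\mathbb Ef_t(\phi(\mathbf X))$. Sum (3) using Lemma 4 and $\sum_e2^{e/2}\le4\sqrt T$. The failure event of Lemma 3 adds at most $dG$, because each round has regret at most $dG$. This proves the regret bound.

The three options in step 2 have mean $\phi((1-\eta)\mathbb E\mathbf X+\eta\mathbf a)$, which is within $\ell_\infty$-distance $2/T$ of $P_e$. On the event of Lemma 3, the conditional mean of $g_r(\mathbf x_t)$ is therefore at most $2\gamma_e+2d\beta/T$. These bounds sum to $\mathcal O(d\beta\sqrt{T\Lambda})$.

The deviations from the conditional means are at most $d\beta$. By Azuma's inequality, with probability at least $1-1/T$ they sum to at most $d\beta\sqrt{2T\Lambda}$ for every $r$. $\square$

## 7 First Order Full-information Case

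Now the probe can be queried without being played. **Algorithm 2** is Algorithm 1 with the following changes. The map $\phi$ is the identity and $\rho=1$. The learner always plays $\mathbf X$ and forms $\hat h_t$ from one gradient query at $\mathbf q$. The set $\mathcal M_e$ consists of the histograms with

$$\mathbb E\,\hat g_{e,r}(\mathbf X)\le\gamma_e+2d\beta/T\quad\text{for all }r,$$

or of all histograms if there are none. These conditions are linear in $\mu$ for any separable costs, including volume discounts.

**Theorem 3.** *Let Assumptions 1–3 hold, with $\alpha$ as in Theorem 2. For every random vector $\mathbf Y$ in the cube with $\mathbb Eg_r(\mathbf Y)\le0$ for all $r$, Algorithm 2 satisfies*

$$\alpha\sum_t\mathbb Ef_t(\mathbf Y)-\mathbb E\sum_tf_t(\mathbf x_t)=\mathcal O\big(d^{3/2}G\sqrt T\log^{5/2}T\big).$$

*Moreover, $C_T=\mathcal O(d\beta\sqrt{T\Lambda})$ with probability at least $1-2/T$.*

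*Proof.* Passing from $\mathbf Y$ to $\mathbf Y^\sharp$ changes expected costs by at most $2d\beta/T$ and expected utilities by at most $2dG/T$. On the event of Lemma 3, the marginals of $\mathbf Y^\sharp$ therefore lie in $\mathcal M_e$. So (3) holds with $\mathbb Ef_t(\mathbf Y)$ in place of $f_t(\mathbf x^*)$, and we sum it using Lemma 4 with $\rho=1$. The conditional mean of $g_r(\mathbf x_t)$ is again at most $2\gamma_e+2d\beta/T$, so the violation bound follows as before. $\square$

## 8 Optimality of the Approximation Ratios

Call a learner *$\alpha$-efficient* if it runs in polynomial time and, for some fixed $\delta>0$, both its $\alpha$-regret and $\mathbb E[C_T]_+$ are at most $\mathrm{poly}(d,m,G,\beta)\,T^{1-\delta}$.

**Theorem 4.** *Suppose $\mathrm{NP}\ne\mathrm{RP}$. There is an absolute constant $c_0$ such that the following hold for all fixed $k\ge2$ and $\varepsilon>0$. They hold even if all $f_t$ equal one explicitly given function and the constraints are known and linear.*

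*(a) No learner is $(c_0/\log k)$-efficient for nonnegative DR-submodular polynomials of degree at most $k$ with one constraint.*

*(b) No learner is $(1-1/e+\varepsilon)$-efficient for monotone DR-submodular functions with one budget.*

*(c) If every action must lie in $\mathcal K^*$, no learner is $d^{-1+\varepsilon}$-efficient for monotone functions of order $1$ with packing constraints.*

The proof is in Appendix D. The main part is (a), a reduction from Label Cover. Its constraint allows few ones in one block and few zeros in another, as in the matroid-base instance of Vondrák [26]. Our utility must also defeat all mixtures of infeasible points. Parts (b) and (c) adapt standard arguments.

## 9 Conclusions

Under long-term constraints, continuous submodular maximization on a box needs neither diminishing returns nor a favorable feasible region. The optimal ratio is $1-1/e$ for monotone utilities and $\Theta(1/\log k)$ for utilities of order $k$. One gradient per round suffices for $\tilde{\mathcal O}(\sqrt T)$ regret and violation. We have not determined the leading constant in the ratio or the best dependence of the regret on $d$.

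## A Proof of Lemma 2

Let $\mathbf X$ have independent coordinates with laws $\mu_i$. Independently for each $i$, let samples from $\mu_i$ arrive at Poisson rate one. Let $Z_i(s)$ be the largest sample by time $s$, or $0$ if there is none. With $\mathbf Z=\mathbf Z(s)$, put

$$F(s)=\mathbb Ef(\mathbf Z),\qquad D_i(s,y)=\mathbb E\big[f(\mathbf Z^{i\leftarrow Z_i\vee y})-f(\mathbf Z)\big].$$

Then $F'(s)=\sum_i\int D_i(s,y)\,d\mu_i(y)$. Monotonicity and Lemma 1(a) give

$$f(\mathbf y)\le\mathbb Ef(\mathbf Z\vee\mathbf y)\le F(s)+\sum_iD_i(s,y_i).$$

Integrating against $e^{s-1}$ on $[0,1]$ proves (1), with

$$H_0=\int_0^1e^{s-1}F(s)\,ds,\qquad H_i(y)=\int_0^1e^{s-1}D_i(s,y)\,ds.$$

The left side of (2) is $\int_0^1e^{s-1}(F+F')\,ds\le F(1)$. Since $\mathbb P(Z_i(1)\le Q_i(u))=e^{u-1}\ge u$, monotonicity gives $F(1)\le\mathbb Ef(\mathbf X)$.

For the probe, draw $s\in[0,1]$ with density proportional to $e^{s-1}$, and draw $i\in[d]$ and $z\in[0,1]$ uniformly. Let $\mathbf q=\mathbf Z(s)^{i\leftarrow z}$ and $\sigma=d(1-1/e)$. Let $J=(z,1]$ if $z>Z_i(s)$, and $J=\emptyset$ otherwise. The fundamental theorem of calculus shows that this probe represents the $H_i$. $\square$

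## B Proof of Theorem 1

Put $W=2^w\ge k^4$, $N=2w$ and $Z=30(2N+2)$, so that $\alpha_k=1/(4Z)$.

**Step 1: Random sides.** Place each coordinate in side $A$ or side $B$ by an independent fair coin. Define the *tail coordinate*

$$\tau_i(x)=\begin{cases}\mu_i([0,x]),&i\in A,\\ \mu_i([x,1]),&i\in B.\end{cases}$$

Let $\boldsymbol\xi,\boldsymbol\zeta$ be independent uniform points of the cube, and set

$$\psi(\boldsymbol\theta)=f\big(\tau^{-1}(\boldsymbol\theta\wedge\boldsymbol\xi)\big)\ge0.$$

Lowering $\theta_i$ moves $x_i$ down on side $A$ and up on side $B$. Submodularity of $f$ therefore gives the following property.

> **(P)** The gain in $\psi$ from lowering some coordinates of one side does not increase when other coordinates of that side are lowered. It does not decrease when coordinates of the opposite side are lowered.

In particular, Lemma 1(a) applies to $\psi$ within either side. We write $\psi(\mathbf u,\mathbf v)$ when $\mathbf u$ and $\mathbf v$ are indexed by opposite sides, in either order.

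Fix $\mathbf y\in(0,1)^d$ and let $\mathbf o=\tau(\mathbf y)$. The point $\mathbf b=\tau^{-1}(\boldsymbol\xi)$ is independent of the sides. Given $\mathbf b$, the point $\tau^{-1}(\mathbf o\wedge\boldsymbol\xi)$ is a uniform vertex of the box $[\mathbf y\wedge\mathbf b,\mathbf y\vee\mathbf b]$. Lemma 1(b) yields

$$f(\mathbf y)/4\le\mathbb E\,\psi(\mathbf o).\tag{4}$$

**Step 2: Depth classes.** Coordinate $i$ has class $j\ge0$ if $o_i\in[W^{-j-1},W^{-j})$. For a class $j$ and a side $S$, put $a=W^{-j-1}$. Give $S$ the *window* $[a,W^{-j})$, and give the opposite side $S^c$ the window $[a,1)$. Let $\tilde o_i=o_i$ if $o_i$ lies in the window of its side, and $\tilde o_i=1$ otherwise. Define

$$D_{j,S}=\psi(\tilde{\mathbf o}_S,\tilde{\mathbf o}_{S^c})-\psi(\mathbf 1,\tilde{\mathbf o}_{S^c}).$$

Move from $\mathbf 1$ to $\mathbf o$ class by class, in increasing order of $j$, treating $A$ before $B$ in each class. Consider the step for $(j,S)$. By (P), its gain does not decrease if we undo the earlier moves on $S$ and complete class $j$ on $S^c$. The resulting gain is $D_{j,S}$. Hence

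$$\psi(\mathbf o)\le\psi(\mathbf 1)+\sum_{j,S}D_{j,S}.\tag{5}$$

**Step 3: The alternating ladder.** Fix $(j,S)$. Rung $\ell\in\{0,\dots,N+1\}$ belongs to $S$ if $\ell$ is even and to $S^c$ if $\ell$ is odd. Let $E_\ell$ be the window of that side. On that side, define $\mathbf u^0=\mathbf 1$ and, for $\ell\ge1$,

$$\lambda_\ell=\min\{1,2^{N+1-\ell}a\},\qquad u^\ell_i=\frac a2+\Big(\lambda_\ell-\frac a2\Big)\zeta_i.$$

Thus $\lambda_1=\min\{1,W^{1-j}\}$, $\lambda_{N+1}=a$ and $\mathbf u^{\ell+2}\preceq\mathbf u^\ell$.

Let $\bar{\mathbf u}^\ell=\mathbf u^\ell\wedge\tilde{\mathbf o}$ on the side of rung $\ell$, and put

$$\Phi_\ell(\mathbf v)=\psi(\bar{\mathbf u}^\ell,\mathbf v)-\psi(\mathbf u^\ell,\mathbf v).$$

By (P), $\Phi_\ell$ is nonincreasing in $\mathbf v$. The interaction of two consecutive rungs is a double difference, so it has two expressions:

$$I_\ell=\Phi_\ell(\bar{\mathbf u}^{\ell+1})-\Phi_\ell(\mathbf u^{\ell+1})=\Phi_{\ell+1}(\bar{\mathbf u}^{\ell})-\Phi_{\ell+1}(\mathbf u^{\ell}).$$

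We have $I_N=0$, because $u_i^{N+1}\le a\le\tilde o_i$. For $1\le\ell\le N$, the relation $\bar{\mathbf u}^{\ell+1}\preceq\bar{\mathbf u}^{\ell-1}$ gives

$$I_{\ell-1}\le\Phi_\ell(\bar{\mathbf u}^{\ell+1})-\Phi_\ell(\mathbf u^{\ell-1})=I_\ell+\Phi_\ell(\mathbf u^{\ell+1})-\Phi_\ell(\mathbf u^{\ell-1}).$$

Also $D_{j,S}=\Phi_0(\tilde{\mathbf o}_{S^c})\le\Phi_0(\bar{\mathbf u}^1)=\Phi_0(\mathbf u^1)+I_0$. Summing,

$$D_{j,S}\le\sum_{\ell=0}^N\Phi_\ell(\mathbf u^{\ell+1})-\sum_{\ell=1}^N\Phi_\ell(\mathbf u^{\ell-1}).\tag{6}$$

**Step 4: Separable bounds.** We define *pieces* $P_{\ell,i}(\theta)$ and $L_{\ell,i}(\theta)$. They are zero unless $i$ is on the side of rung $\ell$ and $\theta\in E_\ell$. In that case, let

$$P_{\ell,i}(\theta)=\psi\big((\mathbf u^\ell)^{i\leftarrow u^\ell_i\wedge\theta},\mathbf u^{\ell+1}\big)-\psi(\mathbf u^\ell,\mathbf u^{\ell+1}).$$

Lemma 1(a) gives $\Phi_\ell(\mathbf u^{\ell+1})\le\sum_iP_{\ell,i}(o_i)$.

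For $\ell\ge1$ we use the diagonal path underlying the Lovász extension [5]. Let

$$\boldsymbol\chi(s)=\tau^{-1}\big((\mathbf u^\ell\wedge s\mathbf 1,\mathbf u^{\ell-1})\wedge\boldsymbol\xi\big),\qquad L_{\ell,i}(\theta)=-\int_\theta^1\partial_if(\boldsymbol\chi(s))\,\chi_i'(s)\,ds.$$

Compute $\Phi_\ell(\mathbf u^{\ell-1})$ along the path $\mathbf u^\ell\wedge(\tilde{\mathbf o}\vee s\mathbf 1)$, as $s$ decreases from $1$ to $0$. Coordinate $i$ moves only while $s>\tilde o_i$, and during that time it agrees with the diagonal path. The other coordinates of its side have been lowered no further than on the diagonal path. By (P),

$$\Phi_\ell(\mathbf u^{\ell-1})\ge\sum_iL_{\ell,i}(o_i).$$

Now define $H_0=\mathbb E\psi(\mathbf 1)/Z$ and

$$H_i(y)=\frac1Z\,\mathbb E\sum_{j,S}\Big[\sum_{\ell=0}^NP_{\ell,i}(\tau_i(y))-\sum_{\ell=1}^NL_{\ell,i}(\tau_i(y))\Big].\tag{7}$$

Inequalities (4)–(6) prove (1). Each piece is at most $\max|\partial_if|$ in absolute value and vanishes outside $[a,W^2a)$. At most two classes therefore contribute at any $\theta$, and $H_i$ is bounded.

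**Step 5: The mean of the majorant.** If $y$ has law $\mu_i$, then $\tau_i(y)$ is uniform. So we integrate the pieces over $\theta\in[0,1]$.

*Lower pieces.* For $\theta\in E_\ell$, the chain rule gives

$$\sum_iL_{\ell,i}(\theta)=\psi(\mathbf u^\ell\wedge\theta\mathbf 1,\mathbf u^{\ell-1})-\psi(\mathbf u^\ell,\mathbf u^{\ell-1}).$$

This vanishes for $\theta\ge\lambda_\ell$. Since $\psi\ge0$,

$$-\sum_i\int L_{\ell,i}\le\lambda_\ell\,\psi(\mathbf u^\ell,\mathbf u^{\ell-1}).\tag{8}$$

*Upper pieces with $\ell\ge1$.* Condition on the sides, on $\boldsymbol\xi$ and on $\mathbf u^{\ell+1}$, and suppress the second argument of $\psi$. The coordinates of $\mathbf u=\mathbf u^\ell$ are independent and uniform on $[a/2,\lambda_\ell]$. Let $\mathbf u'$ be an independent copy. Exchanging $u_i$ and $u_i'$ in the $i$th summand gives

$$\begin{aligned}\frac{\sum_i\mathbb E\int P_{\ell,i}}{\lambda_\ell-a/2}&=\mathbb E\sum_i\big[\psi(\mathbf u^{i\leftarrow u_i'})-\psi(\mathbf u)\big]\mathbb 1\{u_i'\in E_\ell,\ u_i'<u_i\}\\&=\mathbb E\sum_i\big[\psi(\mathbf u)-\psi(\mathbf u^{i\leftarrow u_i'})\big]\mathbb 1\{u_i\in E_\ell,\ u_i<u_i'\}.\end{aligned}$$

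Let $\mathbf u''$ make all the replacements selected in the last sum at once. By Lemma 1(a), that sum is at most $\psi(\mathbf u)-\psi(\mathbf u'')\le\psi(\mathbf u)$. Hence

$$\sum_i\mathbb E\int P_{\ell,i}\le\lambda_\ell\,\mathbb E\,\psi(\mathbf u^\ell,\mathbf u^{\ell+1}).\tag{9}$$

*Upper pieces with $\ell=0$ and $j=0$.* Here $P_{0,i}(\theta)$ is the gain from replacing $\xi_i$ by $\xi_i\wedge\theta$. The same exchange argument, applied to $\boldsymbol\xi_S$, gives

$$\sum_i\mathbb E\int P_{0,i}\le\mathbb E\,\psi(\mathbf 1,\mathbf u^1).\tag{10}$$

*Upper pieces with $\ell=0$ and $j\ge1$.* This is the only place where the order $k$ is used. Let $\mathbf s^p$ have independent coordinates on $S$, each uniform on $E_0$ with probability $p$ and equal to $1$ otherwise. Put $\Gamma(p)=\mathbb E\psi(\mathbf s^p,\mathbf u^1)$. Then

$$|E_0|\,\Gamma'(0)=\sum_i\mathbb E\int P_{0,i}.$$

Because $f$ has order at most $k$, $\Gamma$ is a polynomial of degree at most $k$. It is nonnegative on $[0,1]$. It is also concave there, since $\Gamma''$ is a sum of expected mixed second differences within one side. Thus $\Gamma_{\max}:=\max_{[0,1]}\Gamma\le2\Gamma(1/2)$.

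Markov's inequality [7] states that $\max_{[0,1]}|\pi'|\le2k^2\max_{[0,1]}|\pi|$ for every polynomial $\pi$ of degree at most $k$. Applying it to $\Gamma-\Gamma_{\max}/2$ and then to $\Gamma'$ gives $|\Gamma''|\le2k^4\Gamma_{\max}$. By Taylor's theorem,

$$\Gamma(p)\ge p\,\Gamma'(0)-p^2k^4\Gamma_{\max}.$$

Taking $p=1/W$ and using $W\ge k^4$, we obtain

$$\sum_i\mathbb E\int P_{0,i}\le W|E_0|\,\Gamma(1/W)+2|E_0|\,\Gamma(1/2).\tag{11}$$

**Step 6: The coupling.** For each $(j,S)$, take the following $2N+2$ weighted random points.

| Case | Point $\boldsymbol\theta$ | Weight |
|---|---|---|
| $1\le\ell\le N$ | $(\mathbf u^\ell,\mathbf u^{\ell-1})$ and $(\mathbf u^\ell,\mathbf u^{\ell+1})$ | $\lambda_\ell$ each |
| $j=0$ | $(\mathbf 1,\mathbf u^1)$ and $\mathbf 1$ | $1$ each |
| $j\ge1$ | $(\mathbf s^p,\mathbf u^1)$ for $p\in\{1/W,1/2\}$ | $\lvert E_0\rvert/p$ |

Let $\omega$ be the weighted sum of the laws of the points $\tau^{-1}(\boldsymbol\theta\wedge\boldsymbol\xi)$. By (8)–(11),

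$$H_0+\sum_i\int H_i\,d\mu_i\le\frac1Z\int f\,d\omega.\tag{12}$$

Every weight in class $j$ is at most $\min\{1,W^{1-j}\}$, and these numbers sum over $j$ to at most $3$. So $\omega$ has mass at most $6(2N+2)$.

Condition on the sides and fix a coordinate $i$. The value $\theta_i\wedge\xi_i$ equals either $\xi_i$ or a value $\theta_i<1$. The first case contributes a density at most the total mass of $\omega$.

In the second case, each point in the table contributes weighted density at most $4$. Indeed, $u_i^{\ell'}$ has density at most $2/\lambda_{\ell'}$ and occurs with weight at most $2\lambda_{\ell'}$, while $s_i^p$ contributes weighted density $1$. These densities are supported on $[a/2,W^2a]$, and any number lies in at most three such intervals. With two choices of $S$, the total density is at most

$$6(2N+2)+3\cdot2\cdot4\,(2N+2)=Z.$$

Hence the $i$th marginal of $\omega/Z$ is at most $\mu_i$ as a measure.

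In quantile coordinates, $\omega$ does not depend on $\mu$ and is exchangeable. So all marginals of $\omega/Z$ have a common density $\nu\le1$. Add the measure with density $1-\nu(u)$ on the diagonal $\{u\mathbf 1:u\in[0,1]\}$. The result is a probability law with uniform marginals, which we take as the law of $\mathbf U$. Since $f\ge0$, (12) implies (2).

The density $\nu$ consists of explicit terms and geometric series. The diagonal part has mass at least $4/5$, so it can be sampled by rejection.

**Step 7: The probe.** Each piece integrates $\partial_if$ along a path on which coordinate $i$ moves monotonically. Parametrize the path by the value $z$ of that coordinate, and call its point $\mathbf q(z)$. As a function of $y$, the piece is

$$\pm\int_0^1\partial_if(\mathbf q(z))\,\mathbb 1\{y\in J(z)\}\,dz,$$

with sign $-$ on side $A$ and $+$ on side $B$. Here

$$J(z)=\{y:\tau_i(y)\in E_\ell,\ \tau_i(y)<\tau_i(z)\}$$

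if $i$ is on the side of rung $\ell$ and $\tau_i(z)<u_i^\ell\wedge\xi_i$. Otherwise $J(z)$ is empty and $\mathbf q(z)$ is arbitrary. In all cases $J(z)$ is an interval with $\mu_i(J(z))\le\lambda_1\le2^{1-j}$.

Draw the sides, $\boldsymbol\xi$ and $\boldsymbol\zeta$. Draw $j$ with probability $1/((j+1)(j+2))$. Draw $S$, $i$, $z$ and one of the $2N+1$ pieces in (7) uniformly. Return $\mathbf q(z)$, $i$, $J(z)$ and

$$\sigma=\pm\frac{2d(2N+1)(j+1)(j+2)}{Z},$$

where the sign is the product of the sign above and the sign of the piece in (7). This probe represents (7), and $|\sigma|\le d(j+2)^2\le d\log_2^2(8/\mu_i(J))$. $\square$

## C Proofs of Lemmas 3 and 4

*Lemma 3.* Each linear cost coefficient, and each average of a cost function over a cell, lies in $[-\beta,\beta]$. For $e\ge1$ it is estimated from at least $2^{e-1}$ samples. By Hoeffding's inequality, its error exceeds $\gamma_e/d$ with probability at most $2e^{-\Lambda}=1/(dmT^3)$. For $e=0$ the error is at most $\beta\le\gamma_0/d$. In either cost model there are at most $dmT^2$ estimates. Take a union bound and sum the errors over the coordinates. $\square$

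*Lemma 4.* We have

$$T|J\cap C|=\frac{\mu_{t,i}(J\cap C)}{\mu_{t,i}(C)}\le\min\{1,T^2\mu_{t,i}(J)\}.$$

The function $x\log_2^2(8/x)$ increases on $(0,1]$. Therefore $|\sigma|\,T|J\cap C|\le d\log_2^2(8T^2)$, and $\mathbb E\|\hat h_t\|_\infty^2\le M^2/\rho$.

By Pinsker's inequality, the sum of negative entropies is $1$-strongly convex for the norm $(\sum_i\|\mu_i\|_1^2)^{1/2}$. Only one row of $\hat h_t$ is nonzero, so its dual norm is $\|\hat h_t\|_\infty$. The divergence between two histograms is at most $2d\ln T$. The standard mirror ascent inequality [8] gives

$$\sum_t\langle\hat h_t,\mu^*-\mu_t\rangle\le\frac{2d\ln T}{\kappa}+\frac\kappa2\sum_t\|\hat h_t\|_\infty^2.$$

Take expectations and substitute $\kappa$. $\square$

## D Proof of Theorem 4

In each part we choose a polynomial horizon large enough that the average regret and violation are as small as required.

**Part (a).** A Label Cover instance is a bipartite graph with a map $\pi_{uv}:[7^r]\to[2^r]$ on each edge. A labeling satisfies an edge if the map sends the label of $u$ to the label of $v$. For an absolute constant $c>0$ and every fixed $r$, it is NP-hard to distinguish fully satisfiable instances from those where every labeling satisfies at most a $2^{-cr}$ fraction of the edges [12, 22].

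Take $r=\lfloor\log_7(k/2)\rfloor$ and $R=2^{cr/3}$. We may assume $k$ is large, since ratios above $1$ are impossible. Then $\ln R\ge c'\log k$ for an absolute constant $c'>0$.

*The gadget.* For $\mathbf y,\mathbf z\in[0,1]^{2^r}$, put

$$s=1+\sum_by_b,\qquad t=1+\sum_bz_b,\qquad n=s+t,\qquad q=\langle\mathbf y,\mathbf z\rangle\le\sqrt{st}\le n/2.$$

Define

$$\Theta(\mathbf y,\mathbf z)=4\sqrt{st}+q\,I(n),\qquad I(n)=\ln(1+R/n).$$

We have $I\ge0$, $-1/n\le I'\le0$ and $0\le I''\le1/n^2$. Therefore

$$\begin{aligned}
\partial_{y_b}\Theta&=2\sqrt{t/s}+z_bI+qI'\ \ge\ 2\sqrt{t/s}-\sqrt{st}/n\ \ge0,\\
\partial_{y_b}\partial_{y_{b'}}\Theta&=-\sqrt{st}/s^2+(z_b+z_{b'})I'+qI''\ \le\ -\sqrt{st}/s^2+\sqrt{st}/n^2\ \le0,\\
\partial_{y_b}\partial_{z_{b'}}\Theta&=1/\sqrt{st}+\mathbb 1\{b=b'\}I+(z_b+y_{b'})I'+qI''\ \ge\ 1/\sqrt{st}-2/n\ \ge0.
\end{aligned}$$

The same holds with $\mathbf y$ and $\mathbf z$ exchanged. Since $I(n)\le R/n$, we also have

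$$\Theta\le2n+\tfrac R2\,\mathbb 1\{q>0\}.\tag{13}$$

*The instance.* Use one variable for each vertex and label. At a Boolean point $\mathbf x$, the list $S_u$ of a left vertex contains its labels with value $1$. The list $S_v$ of a right vertex contains its labels with value $0$. Averaging over the edges, set

$$f(\mathbf x)=\mathbb E_{uv}\,\Theta\big(\mathbf 1_{\pi_{uv}(S_u)},\mathbf 1_{S_v}\big),\qquad g(\mathbf x)=\mathbb E_{uv}\big(|S_u|+|S_v|\big)-2,$$

and extend both multilinearly. The constraint function $g$ is affine.

The gain from adding a label to $S_u$ is either zero or a nonnegative gain of $\Theta$. By the derivative signs, this gain is nonincreasing in $S_u$ and nondecreasing in $S_v$. Each edge term is also submodular in $S_v$. Since $S_v$ is encoded by zeros, each term is submodular in $\mathbf x$. So $f$ is a nonnegative DR-submodular polynomial of degree at most $7^r+2^r\le k$.

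*Completeness.* A satisfying labeling gives a point with $g=0$ and $f=8+\ln(1+R/4)\ge\ln R$.

*Soundness.* Suppose every labeling satisfies at most an $R^{-3}$ fraction of the edges. Fix a Boolean $\mathbf x$ and put $n_{uv}=|S_u|+|S_v|+2$. Call an edge *exceptional* if $n_{uv}<R$ and its two lists contain a consistent pair.

By (13), an exceptional edge contributes at most $2n_{uv}+R/2$, and every other edge contributes at most $3n_{uv}$. Choosing a uniform label from each nonempty list satisfies each exceptional edge with probability at least $R^{-2}$. So at most a $1/R$ fraction of the edges are exceptional. Since $\mathbb E_{uv}n_{uv}=g(\mathbf x)+4$,

$$f(\mathbf x)-3g(\mathbf x)\le13.\tag{14}$$

By multilinearity, (14) holds on the whole cube.

*The test.* Run an $\alpha$-efficient learner with $\alpha\ge15/(c'\log k)$, and accept if some action violates (14). An instance in the soundness case is never accepted. On a satisfiable instance, the time average of $f-3g$ has expectation at least $14$ and is bounded above by a constant depending on $k$. The test then accepts with probability bounded away from zero, so $\mathrm{NP}=\mathrm{RP}$.

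**Part (b).** We follow the iteration of Guha and Khuller [15]. Take a set cover instance with $n$ elements and optimum $K$, trying all values of $K$. Let $f$ be the multilinear extension of the covered fraction of the remaining elements, and let $g(\mathbf x)=\sum_ix_i/K-1$.

Run the learner, pick a uniformly random round, and round its action independently. The resulting family has some size $sK$ and covers some fraction $\varphi$, where

$$\mathbb E[\varphi-(s-1)/e]\ge1-1/e+\varepsilon/2.$$

This variable is at most $2$. By repetition we therefore find a family for which it is at least $1-1/e+\varepsilon/4$. That family has $s\le2$ and

$$1-\varphi\le(2-s)/e-\varepsilon/4\le e^{-s-\varepsilon/4}\le e^{-s(1+\varepsilon/8)}.$$

Remove the covered elements and repeat. After $\mathcal O(\varepsilon^{-1}\log n)$ iterations, we have a cover of size at most $K\big(2+\ln n/(1+\varepsilon/8)\big)$. Approximating set cover within $(1-\varepsilon')\ln n$ is NP-hard for every fixed $\varepsilon'>0$ [11], so $\mathrm{NP}=\mathrm{RP}$.

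**Part (c).** Given a graph on $d$ vertices, let $f(\mathbf x)=\sum_i[2x_i-1]_+^2$, and impose $x_i+x_j\le1$ for each edge. This function is monotone, continuously differentiable and of order $1$.

For feasible $\mathbf x$, the set $\{i:x_i>1/2\}$ is independent and has size at least $f(\mathbf x)$. Conversely, the indicator of an independent set is feasible and has value equal to its size. Repeated runs of the learner would thus approximate maximum independent set within $2d^{1-\varepsilon}$. This is NP-hard [28], so $\mathrm{NP}=\mathrm{RP}$. $\square$
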